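# Linear-Chain Conditional Random Fields Are Generically Identifiable from Their Labels Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A Linear-Chain Conditional Random Field (L-CRF) describes labels given observations. Its existing asymptotic theory assumes that both are recorded exactly and that the feature functions are known. We show that the observations need not be recorded at all. Suppose that they are independent and identically distributed and that the features take finitely many values. Then, for almost every model, the law of the labels determines the potentials and the distribution of the observations, even if each label is seen only through an unknown binary channel. An arbitrary unknown noise channel on the observations is then identifiable as well, and all of these quantities can be estimated at rate $n^{-1/2}$ from one sequence. The effect is caused by global normalization and is absent from logistic regression and maximum entropy Markov models.

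## 1 INTRODUCTION

Conditional Random Fields (Lafferty et al., 2001) are a standard model for labeling sequences. Their large-sample theory on a single chain goes back to Sinn and Poupart (2011), who constructed L-CRFs on infinite sequences and proved that maximum likelihood is consistent when the limiting Hessian is non-singular. Sinn and Chen (2012, 2013) added unbounded features, necessary conditions for identifiability and central limit theorems. In all of this work the features are known and the data are clean. Sinn and Poupart named the removal of these two assumptions among the goals of the theory.

This paper removes both at once, for independent observations whose features take $K$ values. Our main result (Theorem 3) concerns the extreme case in which the observations are lost entirely and the labels are corrupted. For every $K\ge2$, any number of labels and almost every parameter, the law of the corrupted labels determines the $K$ potential matrices, their probabilities and the label noise, up to the obvious symmetries. It follows that an unknown observation channel is identifiable without any rank or completeness condition (Corollary 1), and that one sequence suffices for estimation at the parametric rate (Theorem 4). For example, one spin configuration of a generic random-field Ising chain reveals the distribution of its unobserved, finitely valued field.

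No such result holds for locally normalized models. There, averaging over independent observations leaves a Markov chain that remembers only the mean transition matrix. In an L-CRF, the partition function couples the observations, and this coupling leaves a record of their distribution in the labels.

Known identification methods do not reach this setting. Results on measurement error use an instrument and an injective channel (Hu and Schennach, 2008), additive errors (Schennach and Hu, 2013), or dependence between neighboring covariates (Schennach and Starck, 2025). All of them need some measurement of the covariate. Generic identifiability of hidden Markov models (Petrie, 1969; Allman et al., 2009) is closest in form to our result. It rests on a finite hidden state, whereas the hidden state here includes a continuous message. In physics, Paul et al. (2026) recover moments of a disorder distribution from dynamical measurements of quantum systems.

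Our proof has two steps. We express the law of the labels through compact transfer operators and show that it determines their traces. We then use Galois theory to isolate the contribution of each potential matrix to these traces. Operators of this kind are familiar for disordered chains (Weigt and Monasson, 1996) and random matrix products (Pollicott, 2010), and the trace formula is due to Ruelle (1976). Two linear-algebra steps are borrowed from the theory of matrix product states (Haegeman et al., 2014; Cirac et al., 2021).

Sec. 2 describes the model and Sec. 3 introduces the operators. Sec. 4 recovers their traces from the labels, and Sec. 5 recovers the parameters from the traces. Sec. 6 contains the main results, and Sec. 7 discusses their limits.

## 2 PRELIMINARIES

Fix $\ell,m\ge2$. The observations $X_t$, $t\in\mathbb Z$, take values in $\{1,\dots,K\}$ and the labels $Y_t$ in $\{1,\dots,\ell\}$. Weights and features enter an L-CRF only through the $\ell\times\ell$ potential matrices
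$$M_x(i,j)=\exp\big(\boldsymbol\mu^T\boldsymbol f^{\rm state}(x,j)+\boldsymbol\nu^T\boldsymbol f^{\rm trans}(x,i,j)\big).$$
Since both are unknown, we treat these matrices as the parameters. A matrix is called *positive* if all its entries are positive.

**(A1)** The $X_t$ are independent with $P(X_t=x)=p_x>0$, and every $M_x$ is positive.

For a word $\boldsymbol x=x_1\dots x_n$ put $M_{\boldsymbol x}=M_{x_1}\cdots M_{x_n}$ and $p_{\boldsymbol x}=p_{x_1}\cdots p_{x_n}$. The infinite L-CRF of Sinn and Poupart (2011) is given by
$$P(Y_0=y_0,\dots,Y_n=y_n\mid\boldsymbol X)=\frac{\xi(y_0)\prod_{t=1}^nM_{X_t}(y_{t-1},y_t)\,\eta(y_n)}{\xi M_{X_1}\cdots M_{X_n}\eta}.\tag{1}$$
The *messages* $\xi$ and $\eta$ are the limits as $k\to\infty$ of $\mathbf 1^TM_{X_{-k}}\cdots M_{X_0}$ and $M_{X_{n+1}}\cdots M_{X_{n+k}}\mathbf 1$, each normalized to have sum one. Under (A1), $\xi$, $\eta$ and $(X_1,\dots,X_n)$ are independent.

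The data consist of noisy labels $O_t\in\{1,\dots,m\}$ and, optionally, noisy observations $W_t$ in an arbitrary measurable space.

**(A2)** Given $(\boldsymbol X,\boldsymbol Y)$, all $O_t$ and $W_t$ are independent, with $O_t\sim R(Y_t,\cdot)$ for a stochastic $\ell\times m$ matrix $R$ and $W_t\sim\nu_{X_t}$ for probability measures $\nu_1,\dots,\nu_K$.

This covers raw observations in any space, provided the features take finitely many values: let $W_t$ be the raw observation and $X_t$ its cell in the unknown partition induced by the features.

Our results hold for either of two classes of potentials:

- *Unrestricted features:* $M_1,\dots,M_K$ are arbitrary positive matrices.
- *State features:* $M_x=M_1D_x$ with $D_x$ diagonal. This is the common model with constant transition scores.

They also hold for either of two kinds of label noise:

- $R$ is *known* and has pairwise distinct rows. Clean labels correspond to $R=I$.
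- $R$ is *unknown* and positive. We allow $m=2$ for any $\ell$.

Fix one of the four combinations, and let $\Theta_K$ be the set of parameters $\theta=(p,M_1,\dots,M_K,R)$. Its *coordinates* are $p_1,\dots,p_{K-1}$, the entries of $M_1,\dots,M_K$ (for state features, the entries of $M_1$ and the diagonals of $D_2,\dots,D_K$), and the first $m-1$ columns of $R$ if $R$ is unknown. "Almost every" refers to Lebesgue measure in these coordinates. The true model always has $K\ge2$. For a word $w=w_1\dots w_n$ and a symbol $o$ we write
$$Q_\theta(w)=P_\theta(O_1\dots O_n=w),\qquad R_o=\operatorname{diag}\big(R(1,o),\dots,R(\ell,o)\big).$$
Note that $\sum_oR_o=I$.

Two parameters are *equivalent* if, after renaming the observation values and the labels,
$$p'=p,\qquad R'=R,\qquad M'_x=c_xG^{-1}M_xG\quad\text{for all }x,\tag{2}$$
where $c_x>0$ and $G$ is diagonal with positive diagonal. The substitution (2) leaves (1) unchanged, so identification up to equivalence is the best possible. An exceptional set is also unavoidable.

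**Proposition 1.** *If the $M_x$ have a common positive right eigenvector, then $\theta$ is equivalent to a parameter with stochastic matrices $M'_x$, and $\boldsymbol Y$ is a Markov chain with transition matrix $\sum_xp_xM'_x$.*

*Proof.* Put the eigenvector on the diagonal of $G$ in (2) and rescale. Then $\eta$ is proportional to $\mathbf 1$, and (1) becomes $\xi(y_0)\prod_tM'_{X_t}(y_{t-1},y_t)$. Take expectations. □

Such parameters form a null set. It contains the maximum entropy Markov models and logistic regression, for which the rows of each $M_x$ are equal.

## 3 TRANSFER OPERATORS

### 3.1 Definition

We use a section of the complex cone of Rugh (2010), namely the set of row vectors
$$U=\Big\{z\in\mathbb C^\ell:\ \textstyle\sum_iz_i=1,\ \operatorname{Re}(z_i\bar z_j)>0\text{ for all }i,j\Big\}.$$
On $U$ we have $\sum_i|z_i|^2\le1$ and $\operatorname{Re}z_i>0$. Hence $U$ is a bounded open subset of its hyperplane, star-shaped about any positive probability vector. Put $\psi_N(z)=zN/(zN\mathbf 1)$.

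**Lemma 1.** *Every compact set of positive matrices has a complex neighborhood with the following property. The maps $\psi_N$ send $\bar U$ into one compact subset of $U$, and any composition of $k$ of them has an image of diameter at most $C\kappa_0^k$, where $\kappa_0<1$. Moreover, $zz'^T\ne0$ for all $z\in\bar U$ and $z'\in U$.*

*Proof.* For positive $N$ and $z\in\bar U$,
$$\operatorname{Re}\big((zN)_i\overline{(zN)_j}\big)\ge\Big(\min_{a,b}N(a,b)\Big)^2\sum_a|z_a|^2>0.$$
The first claim follows by compactness. Holomorphic maps from $U$ into a fixed compact subset contract the Carathéodory–Reiffen metric by a common factor (Earle and Hamilton, 1970), which gives the diameter bound. Finally, the entries of $z$ lie in a closed sector of opening $\pi/2$, and those of $z'$ are non-zero and lie in a narrower sector. The non-zero terms of $zz'^T$ therefore lie in an open half-plane. □

Let $A^2(U)$ be the Hilbert space of square-integrable holomorphic functions on $U$, and let $\mathcal H=\mathbb C^\ell\otimes A^2(U)$. We extend all functions by homogeneity of degree $-1$, that is, $f(cz)=f(z)/c$. Define
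$$(\pi(N)f)(z)=f(zN)=\frac{f(\psi_N(z))}{zN\mathbf 1},$$
so that $\pi(N)\pi(N')=\pi(NN')$. The transfer operators are
$$T_o=\sum_xp_x\,(M_xR_o)\otimes\pi(M_x),\qquad T_w=T_{w_1}\cdots T_{w_n}.$$
Define a functional $\alpha$ on $\mathcal H$ and a vector $\beta\in\mathcal H$ by
$$\alpha F=E[\xi F(\xi)],\qquad\beta(z)=E\big[\eta/(z\eta)\big].$$
Both are well-defined by Lemma 1, applied to the $M_x$ and their transposes.

### 3.2 Basic Properties

**Proposition 2.** *We have $Q_\theta(w)=\alpha T_w\beta$. The objects $T_o$, $\alpha$ and $\beta$ extend holomorphically to a complex neighborhood of $\Theta_K$.*

*Proof.* By independence and (1), both sides equal
$$E\left[\frac{\xi M_{X_1}R_{w_1}\cdots M_{X_n}R_{w_n}\eta}{\xi M_{X_1}\cdots M_{X_n}\eta}\right].$$
The map $N\mapsto\pi(N)$ is holomorphic in operator norm by Lemma 1 and Cauchy's estimates. For $\alpha$ we use the argument of Peres (1992). Let $\alpha_k$ be defined with $\xi$ truncated to $k$ factors. It is holomorphic in $\theta$, and for complex $p$ with sum one,
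$$\|\alpha_{k+1}-\alpha_k\|\le C\kappa_0^k\Big(\sum_x|p_x|\Big)^{k+1}.$$
Thus $\alpha_k$ converges uniformly near every real parameter. The same argument applies to $\beta$. □

Suppose that $N$ has eigenvalues $\lambda_1,\dots,\lambda_\ell$ with $|\lambda_1|>|\lambda_j|$ for $j\ge2$, and let $P_N$ be its monic characteristic polynomial. Put
$$\chi(N)=\frac1{\lambda_1\prod_{j\ge2}(1-\lambda_j/\lambda_1)}=\frac{\lambda_1^{\ell-2}}{P_N'(\lambda_1)}.$$

**Proposition 3.** *For every word $w$ of length $n\ge1$, the operator $T_w$ is of trace class, with trace*
$$\tau_\theta(w)=\sum_{|\boldsymbol x|=n}p_{\boldsymbol x}\,\chi(M_{\boldsymbol x})\operatorname{tr}\big(M_{x_1}R_{w_1}\cdots M_{x_n}R_{w_n}\big).\tag{3}$$

*Proof.* We use Ruelle's formula in the form of Bandtlow and Jenkinson (2008, Proposition 2.10 and the proof of Theorem 4.2). Let $D$ be a bounded domain, and let $g$ and $\psi$ be holomorphic on $D$ and continuous on $\bar D$, with $\psi(\bar D)\subset D$. Then $\psi$ has a unique fixed point $z_*$, which is attracting. The operator $f\mapsto g\cdot(f\circ\psi)$ is of trace class on $A^2(D)$, with trace $g(z_*)/\det(I-\psi'(z_*))$.

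For $\pi(N)$, the attracting fixed point is the dominant left eigenvector. The weight there is $1/\lambda_1$, and the derivative has eigenvalues $\lambda_j/\lambda_1$. Hence $\operatorname{tr}\pi(N)=\chi(N)$, and (3) follows by expanding $T_w$. □

We also need a simple fact about matrices. Let $\mathbb M$ be the algebra of complex $\ell\times\ell$ matrices, with matrix units $E_{ij}$.

**Lemma 2.** *Let $N$ be positive and invertible, and let $R$ have distinct rows. Then the matrices $A_o=NR_o$ generate $\mathbb M$. For all large $k$, the products $A_s=A_{s_1}\cdots A_{s_k}$ of length $k$ span $\mathbb M$.*

*Proof.* The generated algebra contains $N=\sum_oA_o$, hence $N^{-1}$ and every $R_o$. It therefore contains all diagonal matrices and all $E_{ii}NE_{jj}$, which proves the first claim.

Let $\Pi=\lim_k(N/\lambda_1)^k\neq0$. Finitely many matrices $A_s\Pi A_{s'}$ span $\mathbb M$. Each is the limit of $A_s(N/\lambda_1)^{k-|s|-|s'|}A_{s'}$, which is a combination of products of length $k$. □

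## 4 RECOVERING THE TRACES

In this section $R$ is positive. We reduce to this case in Sec. 6.

### 4.1 Hidden Eigenvalues

Fix a word $w$ of length $n\ge1$ and write $T=T_w$. For $\zeta_0\ne0$ let $P_{\zeta_0}$ be the Riesz projection of $T$ at $\zeta_0$, whose rank is the algebraic multiplicity. The *visible multiplicity* of $\zeta_0$ is the rank of the infinite matrix
$$\big(\alpha T_sP_{\zeta_0}T_{s'}\beta\big)_{s,s'},$$
indexed by all words, including the empty one. Its entries are the residues at $\zeta_0$ of the meromorphic continuations of
$$\alpha T_s(\zeta-T)^{-1}T_{s'}\beta=\sum_{k\ge0}\zeta^{-k-1}Q_\theta(sw^ks').$$
Visible multiplicities therefore depend only on $Q_\theta$. Call a non-zero eigenvalue *hidden* if its visible multiplicity is smaller than its algebraic multiplicity. By Lidskii's theorem, if no eigenvalue is hidden, then
$$\tau_\theta(w)=\sum_{\zeta\ne0}\zeta\cdot(\text{visible multiplicity of }\zeta).\tag{4}$$

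We will use the following description. Suppose that the circle $|\zeta|=\rho$ contains no eigenvalue, and let $P$ be the Riesz projection for the eigenvalues outside it. Put
$$H=(\alpha T_sPT_{s'}\beta)_{s,s'},\qquad H'=(\alpha T_sTPT_{s'}\beta)_{s,s'}.$$
Let $V$ be the span of the vectors $PT_{s'}\beta$, modulo the vectors annihilated by all $\alpha T_s$. Then $T$ acts on $V$, the multiplicities of this action are the visible ones, and $\dim V=\operatorname{rank}H$. If $H_0$ is an invertible submatrix of $H$ of maximal size and $H_0'$ is the corresponding submatrix of $H'$, then $H_0^{-1}H_0'$ represents the action. In particular, no eigenvalue outside the circle is hidden if and only if $\operatorname{rank}H=\operatorname{rank}P$.

To exclude hidden eigenvalues, we connect $\theta$ to a model in which the observations have no effect. Put
$$M=\sum_xp_xM_x,\qquad B_x=M_x-M,$$
and let $\theta(\varepsilon)$ have the potentials $M+\varepsilon B_x$, with $p$ and $R$ unchanged. Then $\theta(\varepsilon)\in\Theta_K$ for $\varepsilon\in[0,1]$. The objects $T_o(\varepsilon)$, $\alpha(\varepsilon)$ and $\beta(\varepsilon)$ are holomorphic on a connected complex neighborhood $\mathcal E$ of $[0,1]$.

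We will show that, off a countable set, the largest hidden eigenvalue vanishes faster than every power of $\varepsilon$ and has a subharmonic log-modulus. Together, these properties force it to vanish identically.

### 4.2 Weak Features

Let $\lambda_1$ be the Perron root of $M$ and $\lambda_2,\dots,\lambda_\ell$ its other eigenvalues. When they are distinct, choose left and right eigenvectors with $u_av_b=\delta_{ab}$, and put
$$B^{ab}=\sum_xp_x\,(u_aB_xv_b)\,B_x.$$
Call $\theta$ *regular* if the following hold.

1. The rows of $R$ are distinct, $M$ is invertible, and $\lambda^\gamma:=\prod_a\lambda_a^{\gamma_a}\ne1$ for all non-zero $\gamma\in\mathbb Z^\ell$.
2. If exactly one of $a,b$ equals $1$, there is no diagonal $Z\in\mathbb M$ with $B^{ab}=(\lambda_b/\lambda_a)ZM-MZ$.

**Lemma 3.** *Almost every $\theta$ is regular.*

*Proof.* For almost every $\theta$ the entries of $M$, and hence its eigenvalues, are algebraically independent over $\mathbb Q$. This gives the first condition.

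Now fix $p$, $M$, $a$ and $b$. The tuple $(M^{-1}B_x)_x$ ranges over an open subset of the linear space of tuples with mean zero, which are required to be diagonal in the case of state features. The second condition fails on an algebraic subset of this space. By Fubini's theorem it suffices to find one tuple outside that subset.

One of $u_a,v_b$ has no zero entry, so $u_aE_{ii}v_b\ne0$ for some $i$. Take $B_x=s_xME_{ii}$, with $s$ a non-zero real vector of mean zero. Then $B^{ab}=cME_{ii}$ with $c\ne0$. As $M$ is positive, the excluded equation reads
$$c\,\delta_{ik}=(\lambda_b/\lambda_a)Z_{jj}-Z_{kk}\quad\text{for all }j,k.$$
Varying $j$ shows that $Z$ is scalar. Varying $k$ then gives $c=0$, a contradiction. □

For the rest of this subsection $\theta$ is regular. Let $\Gamma$ be the set of $\gamma\in\mathbb Z^\ell$ with sum $-1$ and $\gamma_2,\dots,\gamma_\ell\ge0$. The functions
$$e_\gamma(z)=\prod_a(zv_a)^{\gamma_a},\qquad\gamma\in\Gamma,$$
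belong to $A^2(U)$ and satisfy $\pi(M)e_\gamma=\lambda^\gamma e_\gamma$. Let $\mathcal P\subset\mathcal H$ be the algebraic direct sum of the blocks $\mathbb C^\ell\otimes e_\gamma$. Note that $\beta(0)=v_1\otimes e_{(-1,0,\dots,0)}$ lies in $\mathcal P$ and that $\alpha(0)\beta(0)=1$.

Consider the finite sums $\sum_sc_s(\varepsilon)T_s(\varepsilon)$ which have Laurent polynomials as coefficients and are holomorphic at $\varepsilon=0$. Their values at $0$ form an algebra. Let $\mathcal A$ be the subalgebra of those values that preserve $\mathcal P$.

**Lemma 4.** *For every non-zero $F\in\mathcal P$, we have $\mathcal AF=\mathcal P$.*

*Proof.* Put $A_o=MR_o$. Since $T_s(0)=A_s\otimes\pi(M)^{|s|}$, Lemma 2 shows that $\mathcal A$ contains $\mathbb M\otimes\pi(M)^k$ for large $k$. The numbers $\lambda^{k\gamma}$ are distinct and non-zero. Hence $\mathcal AF$ is a non-empty sum of whole blocks. It remains to construct elements of $\mathcal A$ that connect the blocks.

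Take any relation $\sum_{|s|=k}c_sA_s=0$ with complex coefficients, and define the linear maps
$$L_t(B)=\sum_sc_s\,A_{s_1}\cdots A_{s_{t-1}}\,(BR_{s_t})\,A_{s_{t+1}}\cdots A_{s_k}.$$
We have $\sum_sc_sT_s(\varepsilon)=E[C_\varepsilon\otimes\pi(N_\varepsilon)]$, where
$$N_\varepsilon=\prod_{t=1}^k(M+\varepsilon B_{X_t}),\qquad C_\varepsilon=\sum_sc_s\prod_{t=1}^k(M+\varepsilon B_{X_t})R_{s_t}=\varepsilon\sum_tL_t(B_{X_t})+O(\varepsilon^2).$$
The $B_{X_t}$ are independent and centered, so $E[C_\varepsilon]=0$ exactly. We may therefore replace $\pi(N_\varepsilon)$ by $\pi(N_\varepsilon)-\pi(M^k)$. Writing $\dot\pi$ for the derivative of $\pi$ at $M^k$, we obtain
$$S:=\lim_{\varepsilon\to0}\varepsilon^{-2}\sum_sc_sT_s(\varepsilon)=\sum_t\sum_xp_x\,L_t(B_x)\otimes\dot\pi\big(M^{t-1}B_xM^{k-t}\big).$$
Let $1_a$ denote the $a$-th unit vector. Differentiation gives
$$\dot\pi(N)e_\gamma=\lambda^{k\gamma}\sum_{a,b}\gamma_b\,\lambda_b^{-k}\,(u_aNv_b)\,e_{\gamma+1_a-1_b}.$$
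Consequently, for $y\in\mathbb C^\ell$,
$$S(y\otimes e_\gamma)=\lambda^{k\gamma}\sum_{a,b}\frac{\gamma_b}{\lambda_a}\,S_{ab}\,y\otimes e_{\gamma+1_a-1_b},\qquad S_{ab}=\sum_t\Big(\frac{\lambda_a}{\lambda_b}\Big)^tL_t(B^{ab}).\tag{5}$$
In particular, $S\in\mathcal A$.

Suppose that exactly one of $a,b$ equals $1$. We claim that $S_{ab}\ne0$ for some relation. The argument is the usual description of null tangent vectors of matrix product states. Put $\kappa=\lambda_a/\lambda_b$ and $B=B^{ab}$, and note that $|\kappa|\ne1$. If the claim fails, then for every $k$ the rule
$$\Phi_k(A_s)=\sum_{t=1}^k\kappa^t\,A_{s_1}\cdots A_{s_{t-1}}(BR_{s_t})A_{s_{t+1}}\cdots A_{s_k}$$
defines a linear map on the span of the products of length $k$. For large $k$ this span contains $I$. Evaluating $\Phi_{k+1}$ on $A_oI=IA_o$ in two ways gives
$$\kappa BR_o+\kappa A_o\Phi_k(I)=\Phi_k(I)A_o+\kappa^{k+1}BR_o.$$
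With $Z=\Phi_k(I)/(1-\kappa^k)$, this becomes $\kappa BR_o=ZMR_o-\kappa MR_oZ$. Summing over $o$ gives $\kappa B=ZM-\kappa MZ$. Substituting back gives $ZR_o=R_oZ$ for all $o$, so $Z$ is diagonal. This contradicts regularity and proves the claim.

By (5), if $\mathcal AF$ contains the block $\gamma$, then for each $j\ge2$ it contains the block $\gamma+1_j-1_1$, because $\gamma_1\ne0$. It also contains the block $\gamma-1_j+1_1$ whenever $\gamma_j>0$. These moves connect all of $\Gamma$. □

Next we show that eigenvalues far smaller than $\varepsilon$ still behave perturbatively.

**Lemma 5.** *Let $\omega>0$. For all large $L$ there is $\rho\in[e^{-L-1},e^{-L}]$ such that $T(\varepsilon)$ has no eigenvalue of modulus $\rho$ whenever $|\varepsilon|<e^{-\omega L}$. Moreover, all generalized eigenvectors of $T(0)$ with non-zero eigenvalue lie in $\mathcal P$.*

*Proof.* We change charts. Write $z(y)=u_1+\sum_{j\ge2}y_ju_j$, with $y$ in the unit polydisc $D\subset\mathbb C^{\ell-1}$. In this chart the formula defining $T(\varepsilon)$ becomes
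$$\tilde T(\varepsilon)F(y)=\sum_{|\boldsymbol x|=n}C_{\boldsymbol x}(\varepsilon,y)\,F\big(\psi_{\boldsymbol x}(\varepsilon,y)\big),$$
where the matrices $C_{\boldsymbol x}$ and the maps $\psi_{\boldsymbol x}$ are holomorphic near $\{0\}\times\bar D$. Here
$$\psi_{\boldsymbol x}(0,y)=\Lambda y,\qquad\Lambda=\operatorname{diag}\big((\lambda_j/\lambda_1)^n\big)_{j\ge2},\qquad q:=\|\Lambda\|<1.$$
For small $\varepsilon$, the operator $\tilde T(\varepsilon)$ acts on $\mathbb C^\ell\otimes A^2(D)$. The proof of Proposition 3 shows that its powers have the same traces as those of $T(\varepsilon)$. The two operators thus have the same non-zero eigenvalues, with multiplicities.

The monomials $y^g$ are orthogonal, and $\tilde T(0)$ acts on $\mathbb C^\ell\otimes y^g$ as $\Lambda^gA$. Here $\Lambda^g=\prod_j\Lambda_{jj}^{g_j}$, and $A=\lambda_1^{-n}MR_{w_1}\cdots MR_{w_n}$ is invertible because $R$ is positive. The operator $T(0)$ acts in the same way on the corresponding blocks of $\mathcal P$. These blocks therefore account for all multiplicities, which proves the last claim.

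Put $b=4/\log(1/q)$. Choose $\delta>0$ with $(1+\delta)^2q\le1$ and $b\log(1+\delta)<\omega$, and let $JF(y)=F((1+\delta)\Lambda y)$. Then $\tilde T(\varepsilon)=\tilde S(\varepsilon)J$, where $\tilde S(\varepsilon)$ is defined like $\tilde T(\varepsilon)$ with the maps $(1+\delta)^{-1}\Lambda^{-1}\psi_{\boldsymbol x}$. For small $\varepsilon$ these maps send $\bar D$ into a fixed compact subset of $D$, so
$$\|\tilde S(\varepsilon)-\tilde S(0)\|\le C|\varepsilon|.\tag{6}$$
Here and below, constants do not depend on $L$.

The operator $\tilde T(0)$ has $O(L^{\ell-1})$ eigenvalues of modulus at least $e^{-L-2}$. For large $L$ we can therefore choose $\log\rho\in[-L-1,-L]$ at distance at least $L^{-\ell}$ from the log-modulus of every eigenvalue. For $|\zeta|=\rho$, the operator $J(\zeta-\tilde T(0))^{-1}$ is block diagonal with blocks
$$(1+\delta)^{|g|}\big(\zeta\Lambda^{-g}-A\big)^{-1}.$$
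The number $\zeta\Lambda^{-g}$ has distance at least $cL^{-\ell}$ from the spectrum of $A$. Hence the blocks with $|g|\le bL$ have norm at most $CL^{\ell^2}(1+\delta)^{bL}$. For $|g|>bL$,
$$|\zeta\Lambda^{-g}|\ge e^{-L-1}q^{-|g|}\ge e^{L-1}(1+\delta)^{|g|},$$
so these blocks have norm at most $1$ when $L$ is large. Together with (6), this gives
$$\big\|(\tilde T(\varepsilon)-\tilde T(0))(\zeta-\tilde T(0))^{-1}\big\|\le Ce^{-\omega L}L^{\ell^2}(1+\delta)^{bL}<1$$
for $|\varepsilon|<e^{-\omega L}$ and large $L$. Thus $\zeta-\tilde T(\varepsilon)$ is invertible. □

Let $\sigma(\varepsilon)$ be the largest modulus of a hidden eigenvalue of $T(\varepsilon)$, or $0$ if there is none.

**Lemma 6.** *Let $\omega>0$. For all large $L$, we have $\sigma(\varepsilon)\le e^{-L}$ at all but countably many points of the disc $|\varepsilon|<e^{-\omega L}$.*

*Proof.* Use the circle from Lemma 5. The projection $P(\varepsilon)$ is holomorphic on the disc and has constant rank $r$, and $\operatorname{ran}P(0)\subset\mathcal P$. Choose a holomorphic basis of $\operatorname{ran}P(\varepsilon)$ near $0$.

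Suppose that the vectors $PT_s\beta$ have rank less than $r$ over the field of meromorphic germs at $0$. Then a non-zero meromorphic functional $\varphi=\varphi P$ annihilates every $T_s\beta$. After multiplying by a power of $\varepsilon$, we may assume that $\varphi$ is holomorphic and that $\varphi(0)$ is non-zero on $\operatorname{ran}P(0)$. But $\varphi(0)$ annihilates $\mathcal A\beta(0)$, which equals $\mathcal P$ by Lemma 4. This is a contradiction.

Suppose next that the functionals $\alpha T_sP$ have rank less than $r$. In the same way we find a holomorphic vector $F=PF$ with $F(0)\ne0$ and $\alpha T_sF\equiv0$ for all $s$. Then $\alpha(0)$ annihilates $\mathcal AF(0)=\mathcal P$, contradicting $\alpha(0)\beta(0)=1$.

Both families therefore have rank $r$, so some $r\times r$ minor of $H(\varepsilon)$ is not identically zero. It has only countably many zeros in the disc. At all other points no eigenvalue outside the circle is hidden. □

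### 4.3 Continuation to Strong Features

**Lemma 7.** *There is a function $h$ on $\mathcal E$, subharmonic or identically $-\infty$, which equals $\log\sigma$ outside a countable set.*

*Proof.* Fix $\rho_0>0$ and $\varepsilon_0\in\mathcal E$. Choose a circle of radius $\rho<\rho_0$ which avoids the spectrum of $T(\varepsilon)$ for $\varepsilon$ in a small disc around $\varepsilon_0$. Choose a largest submatrix $H_0$ of $H$ whose determinant does not vanish identically on this disc.

Where $\det H_0\ne0$, divide the characteristic polynomial of $T$ on $\operatorname{ran}P$ by that of $H_0^{-1}H_0'$. The quotient is monic, and its roots are the hidden eigenvalues outside the circle. Its coefficients are holomorphic and locally bounded, so they extend across the zeros of $\det H_0$.

The log spectral radius of a holomorphic matrix function is subharmonic (Vesentini's theorem; see Ransford, 1995). Apply this to the companion matrix of the quotient. It follows that, near $\varepsilon_0$, the function $\log\max(\rho_0,\sigma)$ agrees outside a countable set with a continuous subharmonic function.

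By continuity, these local functions fit together to a function $h_{\rho_0}$ on $\mathcal E$. The sequence $h_{1/k}$ decreases, and its limit has the required properties. □

**Theorem 1.** *For almost every $\theta\in\Theta_K$, no operator $T_w$ has a hidden eigenvalue. Consequently (4) expresses every $\tau_\theta(w)$ in terms of $Q_\theta$.*

*Proof.* Let $\theta$ be regular and fix $w$. By Lemma 6 and continuity, $h_{e^{-L}}=-L$ on the disc $|\varepsilon|<e^{-\omega L}$. Hence $h\le-L$ there, for every $\omega>0$ and all large $L$.

If $h\not\equiv-\infty$, then $\max_{|\varepsilon|=r}h(\varepsilon)$ is a finite convex function of $\log r$. For small $r$ it is then at least $C\log r-C$, which is impossible since $\omega$ is arbitrary. Thus $h\equiv-\infty$.

Let $\mathcal Z\subset\Theta_K$ be the set of parameters for which some $T_w$ has a hidden eigenvalue. It is a Borel set, by the rank criterion of Sec. 4.1 with rational $\rho$. There are countably many words, so for regular $\theta$ we have $\theta(\varepsilon)\in\mathcal Z$ for only countably many $\varepsilon\in(0,1)$.

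By Lemma 3 and Fubini's theorem, the set $\{\theta:\theta(\varepsilon)\in\mathcal Z\}$ is null for almost every $\varepsilon$. For such $\varepsilon$, the set $\mathcal Z$ meets the image of the smooth map $\theta\mapsto\theta(\varepsilon)$ in a null set. Every parameter lies in this image once $\varepsilon$ is close enough to $1$. Taking a sequence of such $\varepsilon$ tending to $1$ shows that $\mathcal Z$ is null. □

## 5 RECOVERING THE PARAMETERS

Call $\theta$ *transcendental* if its coordinates are algebraically independent over $\mathbb Q$. Almost every parameter has this property. The sum (3) has $K^n$ terms, and we will remove all but a bounded number of them by taking a field trace.

### 5.1 Aperiodic Words

**Lemma 8.** *Let $\theta$ be transcendental, and let $\mathbb F\subset\mathbb C$ be a finitely generated field containing its coordinates. There is an integer $n_0\geq1$ such that the characteristic polynomial of $M_{\boldsymbol x}$ is irreducible over $\mathbb F$, unless $\boldsymbol x$ is a power of a word whose length divides $n_0$.*

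*Proof.* Let $\mathbb K$ be the field generated over $\overline{\mathbb Q}$ by the coordinates of the potentials. We identify it with the function field of the affine space $\mathbb A$ of these coordinates. Let $\mathbb D\subset\mathbb A$ be the diagonal $M_1=\dots=M_K$, identified with $\mathbb M$.

The algebraic closure of $\mathbb K$ in $\mathbb F\overline{\mathbb Q}$ is a finite extension of $\mathbb K$. Let $\mathbb L$ be its Galois closure. It suffices to prove irreducibility over $\mathbb L$.

Let $n=|\boldsymbol x|$, and let $\mathbb L_{\boldsymbol x}$ be the splitting field over $\mathbb K$ of the characteristic polynomial of $M_{\boldsymbol x}$. On $\mathbb D$ this polynomial becomes that of the $n$-th power of a generic matrix, which is separable with Galois group $S_\ell$. Hence $\mathbb L_{\boldsymbol x}/\mathbb K$ also has group $S_\ell$. The Galois group of the polynomial over $\mathbb L$ is a normal subgroup of $S_\ell$, so it is transitive or trivial. It is therefore enough to show that $\mathbb L_{\boldsymbol x}\not\subset\mathbb L$. We do so by comparing ramification.

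*Choice of $n_0$.* The extension $\mathbb L/\mathbb K$ ramifies along finitely many irreducible hypersurfaces of $\mathbb A$. Let $\Sigma$ be the union of those that do not contain $\mathbb D$. Then $\Sigma\cap\mathbb D$ lies in the zero set of a non-zero polynomial $g$ on $\mathbb M$. Consider matrices
$$N=S\operatorname{diag}(\lambda,\zeta\lambda,\lambda_3,\dots,\lambda_\ell)S^{-1}.\tag{7}$$
The expression $g(N)$ is a non-zero polynomial in $\zeta$ whose coefficients are functions of the other variables. So it vanishes identically in those variables for only finitely many $\zeta$. Let $n_0$ be a common multiple of the orders of the roots of unity among these values.

*Choice of a point.* Suppose that $\boldsymbol x$ is not a power of a word whose length divides $n_0$. By Fourier inversion on $\mathbb Z/n\mathbb Z$, there are a letter $y$ and a number $\zeta$ with $\zeta^n=1$, $\zeta^{n_0}\ne1$ and
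$$\hat x:=\sum_{t:\,x_t=y}\zeta^t\ne0.$$
These sums add up to zero over all letters, so we may take $y\ne1$. With this $\zeta$, choose the other variables in (7) generically. Then:

- $N$ is invertible and $(N,\dots,N)\notin\Sigma$;
- $N^n$ has the double eigenvalue $\lambda^n$, and its other eigenvalues are simple;
- the matrix $C=S^{-1}E_{11}S$ satisfies $C_{12}C_{21}\ne0$.

*The discriminant near this point.* Let $N(s)$ be obtained from (7) by multiplying the first eigenvalue by $1+s$. Put $M_y=N(s)(I+\varepsilon E_{11})$ and $M_x=N(s)$ for $x\ne y$. This family lies in $\mathbb A$ for both classes of features. To first order in $(s,\varepsilon)$, the upper left $2\times2$ block of $\lambda^{-n}S^{-1}M_{\boldsymbol x}S-I$ is
$$\begin{pmatrix}ns+c_1\varepsilon&C_{12}\,\overline{\hat x}\,\varepsilon\\ C_{21}\,\hat x\,\varepsilon&c_2\varepsilon\end{pmatrix}$$
for some constants $c_1,c_2$. By first-order perturbation theory, this block determines the splitting of the double eigenvalue. Along our family, the discriminant $\Delta$ of the characteristic polynomial of $M_{\boldsymbol x}$ is therefore a non-zero constant times
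$$\big(ns+(c_1-c_2)\varepsilon\big)^2+4C_{12}C_{21}|\hat x|^2\varepsilon^2+\text{higher-order terms}.$$
The quadratic form has rank two, so it is not a square. Hence the polynomial $\Delta$ on $\mathbb A$ has an irreducible factor of odd multiplicity which vanishes at $(N,\dots,N)$.

Since $\sqrt\Delta\in\mathbb L_{\boldsymbol x}$, the field $\mathbb L_{\boldsymbol x}$ ramifies along the corresponding hypersurface. That hypersurface does not contain $\mathbb D$, because $\Delta$ is not identically zero on $\mathbb D$. It is not part of $\Sigma$, because it passes through $(N,\dots,N)$. So $\mathbb L$ is unramified along it, and $\mathbb L_{\boldsymbol x}\not\subset\mathbb L$. □

### 5.2 Periodic Words

The next lemma is a version of the linear independence of distinct matrix product states (see Cirac et al., 2021). Call a finite family $(A_i)_{i\in\mathcal I}$ in $\mathbb M$ *normal* if it generates $\mathbb M$ and its sum is positive with Perron root $1$. Two families are *similar* if one invertible matrix conjugates each member of the first to the corresponding member of the second.

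**Lemma 9.** *Let $A^1,\dots,A^r$ be pairwise non-similar normal families with the same index set. For all large $q$, the $r$ functions $(i_1,\dots,i_q)\mapsto\operatorname{tr}(A^j_{i_1}\cdots A^j_{i_q})$ are linearly independent.*

*Proof.* The families are inequivalent irreducible representations of a free algebra. By the density theorem there are non-commutative polynomials $f_k$ with $f_k(A^j)=\delta_{jk}I$. Multiply each monomial of degree $d$ in $f_k$ on the right by the $(q-d)$-th power of the sum of the variables. The result is homogeneous of degree $q$. As $q\to\infty$, its trace at $A^j$ tends to $\operatorname{tr}(f_k(A^j)\Pi_j)=\delta_{jk}$, where $\Pi_j$ is the Perron projection of $\sum_iA^j_i$. □

**Theorem 2.** *Let $\theta\in\Theta_K$ and $\theta'\in\Theta_{K'}$ each be transcendental. If $\tau_\theta=\tau_{\theta'}$, then $K=K'$ and the two parameters are equivalent.*

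*Proof.* Let $\mathbb F$ be generated by all entries of $\theta$ and $\theta'$ and by the eigenvalues of all $M_{\boldsymbol u}$ and $M'_{\boldsymbol u}$ with $|\boldsymbol u|\le2$. Choose $n_0$ as in Lemma 8 for both parameters. Let $b\in\{1,2\}$, let $q>n_0$ be prime, and consider (3) with $n=bq$.

The normalized field trace, which sends an element algebraic over $\mathbb F$ to the mean of its conjugates, is $\mathbb F$-linear. Apply it to $\tau_\theta(w)=\tau_{\theta'}(w)$. If $\boldsymbol x=\boldsymbol u^q$ with $|\boldsymbol u|=b$, the corresponding term lies in $\mathbb F$ and is unchanged. For every other $\boldsymbol x$, the characteristic polynomial $P$ of $M_{\boldsymbol x}$ is irreducible. That term disappears by Euler's identity
$$\sum_{P(\lambda)=0}\frac{\lambda^{\ell-2}}{P'(\lambda)}=0.$$

For $|\boldsymbol u|=b$, define the family
$$A^{\boldsymbol u}_i=\frac{M_{u_1}R_{o_1}\cdots M_{u_b}R_{o_b}}{\lambda_1(M_{\boldsymbol u})},\qquad i=(o_1,\dots,o_b).$$
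It is normal by Lemma 2, applied to $N=M_{\boldsymbol u}$. Let $\bar A^{\boldsymbol u}$ be its sum. Since $\chi(cN)=\chi(N)/c$, we have shown that
$$\sum_{|\boldsymbol u|=b}p_{\boldsymbol u}^q\;\chi\big((\bar A^{\boldsymbol u})^q\big)\operatorname{tr}\big(A^{\boldsymbol u}_{i_1}\cdots A^{\boldsymbol u}_{i_q}\big)$$
is the same for $\theta$ and $\theta'$. The factor $\chi$ is non-zero and depends only on the similarity class of the family. By Lemma 9, for all large primes $q$ and every similarity class $\mathcal C$,
$$\sum_{\boldsymbol u:\,A^{\boldsymbol u}\in\mathcal C}p_{\boldsymbol u}^q=\sum_{\boldsymbol u:\,A'^{\boldsymbol u}\in\mathcal C}(p'_{\boldsymbol u})^q.\tag{8}$$

*Single letters.* Take $b=1$. Within either model, different letters give non-similar families, because the numbers $(\operatorname{tr}M_x)^\ell/\det M_x$ are distinct. Thus (8) gives $K=K'$ and, after renaming the observation values, $p'=p$ and
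$$M'_xR'_o=c_xG_x^{-1}M_xR_oG_x\quad\text{for all }o,$$
with $c_x>0$. Summing over $o$ gives $M'_x=c_xG_x^{-1}M_xG_x$, and hence $R'_o=G_x^{-1}R_oG_x$. The rows of $R$ are the joint eigenvalues of the $R_o$, so after renaming the labels we have $R'=R$. Every $G_x$ is then diagonal. As $M_x$ and $M'_x$ are positive, $G_x$ can be taken to have positive diagonal.

It remains to show that the $G_x$ are proportional. We use the following fact: if $N$ is positive and $DND'\propto N$ for invertible diagonal $D,D'$, then $D$ and $D'$ are scalar. For state features, the relations $M_x=M_1D_x$ and $M'_x=M'_1D'_x$ immediately give $G_x\propto G_1$.

*Pairs of letters.* For unrestricted features, apply (8) with $b=2$ to the word $1x$. We obtain letters $y,y'$, an invertible matrix $G$ and $c>0$ with
$$M'_yR_oM'_{y'}R_{o'}=c\,G^{-1}M_1R_oM_xR_{o'}G\quad\text{for all }o,o'.$$
Summing over both indices gives $M'_yM'_{y'}=c\,G^{-1}M_1M_xG$. Summing over $o$ alone then shows that $G$ commutes with every $R_{o'}$, so $G$ is diagonal. Summing over $o'$ alone gives
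$$M'_yR_o(M'_y)^{-1}=G^{-1}M_1R_oM_1^{-1}G,$$
so $D=M_1^{-1}GM'_y$ is diagonal too. Therefore
$$M'_y=G^{-1}M_1D,\qquad M'_{y'}=c\,D^{-1}M_xG.$$
The cross-ratio $N(1,1)N(2,2)/(N(1,2)N(2,1))$ is invariant under diagonal scalings, and it takes distinct values on $M_1,\dots,M_K$. Hence $y=1$ and $y'=x$. The fact above now gives $G_1\propto G\propto G_x$. □

## 6 IDENTIFIABILITY AND CONSISTENCY

### 6.1 Identifiability

Let $\Theta_K^\circ$ be the set of parameters with $M_x(1,1)=1$ and $M_1(1,j)=1$ for all $x$ and $j$. It is a convex open set in its free coordinates. Every parameter is carried to a unique point of $\Theta_K^\circ$ by a scaling (2), and this gives a diffeomorphism
$$\Theta_K\cong\Theta_K^\circ\times(0,\infty)^{K+\ell-1}.$$
The renamings act on $\Theta_K^\circ$ as a finite group of analytic diffeomorphisms.

**Theorem 3.** *Suppose that* (A1) *and* (A2) *hold. There are sets $\mathcal G_K\subset\Theta_K$ of full measure, $K\ge2$, closed under equivalence, such that every $\theta\in\mathcal G_K$ has the following properties.*

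*(i) Let $\theta'\in\Theta_{K'}$, where either $K'\le K$ or $\theta'\in\mathcal G_{K'}$. If the noisy labels $\boldsymbol O$ have the same law under $\theta$ and $\theta'$, then $K'=K$ and $\theta'$ is equivalent to $\theta$.*

*(ii) The derivative of the map $\theta\mapsto Q_\theta$ on $\Theta_K^\circ$ is injective at the points equivalent to $\theta$.*

*Proof.* If $R$ is known, first replace each $O_t$ independently by a uniform symbol with probability $m/(m+1)$. This preserves equality of laws. The new channel has the entries $(1+R(i,o))/(m+1)$, so it is positive and has distinct rows.

Theorems 1 and 2 now give sets $\mathcal S_K\subset\Theta_K$ of full measure such that any two points of $\bigcup_K\mathcal S_K$ with the same law are equivalent. From here on we use the original channel. The projection $\mathcal S^\circ$ of $\mathcal S_K$ has full measure in $\Theta_K^\circ$, and $\theta\mapsto Q_\theta$ is finite-to-one on $\mathcal S^\circ$.

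Let $d=\dim\Theta_K^\circ$, and let $r$ be the maximal rank of the derivative of this map. Near a point of rank $r$, all $Q_\theta(w)$ are functions of $r$ of them, and these $r$ functions can be completed to local coordinates. If $r<d$, Fubini's theorem gives a level set containing uncountably many points of $\mathcal S^\circ$, which is impossible. Hence there are $d$ words whose probabilities form an analytic map $\Phi:\Theta_K^\circ\to\mathbb R^d$ with a Jacobian determinant that is non-zero almost everywhere.

Both images and preimages of null sets under $\Phi$ are null. Remove from $\Theta_K^\circ$ the critical points of $\Phi$, the null set $\Phi^{-1}(\Phi(\Theta_K^\circ\setminus\mathcal S^\circ))$, and all renamings of these points. Let $\mathcal G_K$ consist of the parameters equivalent to a remaining point. Then (ii) holds.

Let $\theta\in\mathcal G_K$. By construction, every point of $\Theta_K^\circ$ with the same law lies in $\mathcal S^\circ$, and is therefore equivalent to $\theta$. This proves (i) for $K'=K$. The case $\theta'\in\mathcal G_{K'}$ follows from the choice of the sets $\mathcal S_K$.

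If $K'<K$, split observation values of $\theta'$ to obtain a point of $\Theta_K$ with the same law and two equal potential matrices. It would be equivalent to $\theta$. This is impossible, since $\theta$ is equivalent to a transcendental parameter. □

The noise on the observations can now be identified by solving linear equations. The exceptional set does not depend on this noise.

**Corollary 1.** *Let $\theta\in\mathcal G_K$. Then the measures $J_{\theta,x}=P_\theta(X_0=x,\ \boldsymbol O\in\cdot)$, $x=1,\dots,K$, are linearly independent. Consequently, among the models in Theorem 3 (i) with arbitrary observation channels, the law of $(\boldsymbol O,\boldsymbol W)$ determines $\theta$ up to equivalence and $\nu_1,\dots,\nu_K$ up to the same renaming.*

*Proof.* Suppose that $\sum_xc_xJ_{\theta,x}=0$ with real $c_x$. Then $\sum_xc_xp_x=0$. Fix a word $w$ and put $g=P_\theta(O_1\dots O_n=w\mid\boldsymbol X)$. By stationarity, $E[c_{X_t}g]=0$ for every $t$.

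Let $g_k$ be obtained from $g$ by truncating both messages to $k$ factors, so that $|g_k-g|\le C\kappa_0^k$. Replace $p_x$ by $p_x(1+sc_x)$. The derivative of $E[g_k]$ at $s=0$ is
$$\sum_{t=1-k}^{n+k}E[c_{X_t}g_k]=O(k\kappa_0^k).$$
As in Proposition 2, $E[g_k]$ converges uniformly for small complex $s$, so the derivatives converge too. Hence every $Q_\theta(w)$ has derivative zero in this direction, and Theorem 3 (ii) gives $c=0$.

The second claim follows from Theorem 3 (i) and the identity
$$P(W_0\in B,\ \boldsymbol O\in\cdot)=\sum_x\nu_x(B)\,J_{\theta,x}.\qquad\square$$

### 6.2 Estimation from One Sequence

As in Sinn and Poupart (2011), we estimate over a compact set.

**(A3)** The true parameter $\theta_0$ lies in a known compact set $\mathcal K\subset\Theta_K^\circ$.

For functions on words of odd length, define
$$\|a\|^2=\sum_{k\ge0}\frac1{k!}\sum_{|w|=2k+1}|a(w)|^2.$$
We regard $J_{\theta,x}$ as such a function by evaluating it on windows centered at $0$. For $|w|\le n/2$, let $\hat Q_n(w)$ be the fraction of windows of length $|w|$ in $O_1\dots O_n$ that equal $w$. Let $\hat Q_n^B(w)$ be the fraction that equal $w$ and whose central $W_t$ lies in $B$. Set both to zero for longer words. Define
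$$\hat\theta_n\in\arg\min_{\theta\in\mathcal K}\|\hat Q_n-Q_\theta\|,\qquad\hat\nu_n(B)\in\arg\min_{c\in[0,1]^K}\Big\|\hat Q^B_n-\sum_xc_xJ_{\hat\theta_n,x}\Big\|.$$
The first estimator uses only the noisy labels.

**Theorem 4.** *Suppose that* (A1)–(A3) *hold and $\theta_0\in\mathcal G_K$. Then, after renaming, $\hat\theta_n\to\theta_0$ almost surely. For every measurable set $B$, also $\hat\nu_n(B)\to(\nu_x(B))_x$ almost surely. Both errors are $O_P(n^{-1/2})$.*

*Proof.* Consider the indicators of two window events separated by a gap of length $j$. Given $\boldsymbol X$, the labels form a Markov chain with transition probabilities bounded away from zero (Sinn and Poupart, 2011, Corollary 1). The conditional covariance is therefore exponentially small in $j$. By Lemma 1, the two conditional expectations are exponentially close to functions of disjoint sets of observations. This bound is uniform in the window length, because the entries of the messages are bounded away from zero. Thus the unconditional covariance decays exponentially in $j$.

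It follows that $\operatorname{Var}\hat Q_n(w)\le C|w|/n$, and so $E\|\hat Q_n-Q_{\theta_0}\|^2=O(1/n)$. Each frequency converges almost surely along the squares by the Borel–Cantelli lemma, and then along all $n$ since the summands are bounded. Dominated convergence gives $\|\hat Q_n-Q_{\theta_0}\|\to0$ almost surely. The same statements hold for $\hat Q_n^B$, with limit $\sum_x\nu_x(B)J_{\theta_0,x}$.

The number $J_{\theta,x}(w)$ is obtained from $\alpha T_w\beta$ by keeping only the $x$-th summand of the central factor. It is locally bounded by $C^{|w|}$ for complex $\theta$. Hence $J_{\theta,x}$ and $Q_\theta$ are analytic in our norm.

Let $[\theta_0]$ be the finite set of renamings of $\theta_0$. Using Theorem 3 (ii) near $[\theta_0]$, and Theorem 3 (i) with compactness elsewhere, we find $c>0$ such that
$$\|Q_\theta-Q_{\theta_0}\|\ge c\operatorname{dist}(\theta,[\theta_0])\quad\text{for all }\theta\in\mathcal K.$$
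Since $\|Q_{\hat\theta_n}-Q_{\theta_0}\|\le2\|\hat Q_n-Q_{\theta_0}\|$, the claims on $\hat\theta_n$ follow.

By Corollary 1, the Gram matrix of the $J_{\hat\theta_n,x}$ converges to a non-singular matrix. The error of $\hat\nu_n(B)$ is therefore eventually at most a constant times
$$\Big\|\hat Q_n^B-\sum_x\nu_x(B)J_{\theta_0,x}\Big\|+|\hat\theta_n-\theta_0|.\qquad\square$$

With two clean labels and state features, $\Theta_K^\circ$ is smoothly parameterized by $p$ and the potentials $\exp(J\,yy'+h_xy')$, where $y,y'\in\{-1,1\}$. This gives the following special case.

**Corollary 2.** *Consider an Ising chain with coupling $J$ and independent unobserved fields, which take the values $h_1<\dots<h_K$ with probabilities $p_1,\dots,p_K$. For almost every $(J,h,p)$, one infinite spin configuration almost surely determines $J$, $h$ and $p$ among all such chains with at most $K$ field values.*

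## 7 CONCLUSIONS

For independent observations with finitely many feature values, neither unknown features nor memoryless noise prevents the identification of a generic L-CRF. The labels alone determine the potentials and their distribution, and one noisy bit per label is enough. Proposition 1 shows that this information comes from global normalization.

The results have limits. They hold for almost every parameter, and the proof gives no test for a particular one. They therefore do not automatically apply to lower-dimensional submodels other than the state-feature class. Non-generic competitors with more than $K$ feature values are not excluded. The constant in the rate of Theorem 4 is not controlled, and it must deteriorate near locally normalized models. Describing the exceptional set, and extending the theorem to continuously distributed features and dependent observations, remain open.

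## References

E.S. Allman, C. Matias and J.A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics* **37**:3099-3132.

O.F. Bandtlow and O. Jenkinson (2008). On the Ruelle eigenvalue sequence. *Ergodic Theory and Dynamical Systems* **28**. arXiv:0802.1468.

J.I. Cirac, D. Pérez-García, N. Schuch and F. Verstraete (2021). Matrix product states and projected entangled pair states: concepts, symmetries, theorems. *Reviews of Modern Physics* **93**:045003.

C.J. Earle and R.S. Hamilton (1970). A fixed point theorem for holomorphic mappings. *Proceedings of Symposia in Pure Mathematics* **16**:61-65.

J. Haegeman, M. Mariën, T.J. Osborne and F. Verstraete (2014). Geometry of matrix product states: metric, parallel transport, and curvature. *Journal of Mathematical Physics* **55**:021902.

Y. Hu and S.M. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* **76**:195-216.

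J. Lafferty, A. McCallum and F.C.N. Pereira (2001). Conditional random fields: probabilistic models for segmenting and labeling sequence data. *Proceedings of ICML.*

N. Paul, T. Schuster and J. Alicea (2026). Learning quantum Hamiltonians from the dynamical structure factor. arXiv:2611.15859.

Y. Peres (1992). Domains of analytic continuation for the top Lyapunov exponent. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **28**:131-148.

T. Petrie (1969). Probabilistic functions of finite state Markov chains. *The Annals of Mathematical Statistics* **40**:97-115.

M. Pollicott (2010). Maximal Lyapunov exponents for random matrix products. *Inventiones Mathematicae* **181**:209-226.

T. Ransford (1995). *Potential theory in the complex plane.* Cambridge, UK: Cambridge University Press.

D. Ruelle (1976). Zeta-functions for expanding maps and Anosov flows. *Inventiones Mathematicae* **34**:231-242.

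H.H. Rugh (2010). Cones and gauges in complex spaces: spectral gaps and complex Perron-Frobenius theory. *Annals of Mathematics* **171**:1707-1752.

S.M. Schennach and Y. Hu (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association* **108**:177-186.

S.M. Schennach and V. Starck (2025). Using spatial modeling to address covariate measurement error. arXiv:2511.03306.

M. Sinn and B. Chen (2012). Mixing properties of conditional Markov chains with unbounded feature functions. *Advances in Neural Information Processing Systems* **25**.

M. Sinn and B. Chen (2013). Central limit theorems for conditional Markov chains. *Proceedings of AISTATS.*

M. Sinn and P. Poupart (2011). Asymptotic theory for linear-chain conditional random fields. *Proceedings of AISTATS*, PMLR **15**:679-687.

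M. Weigt and R. Monasson (1996). Replica structure of one-dimensional disordered Ising models. arXiv:cond-mat/9608149.
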